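# Strategic Experimentation: When Background Information Reverses the Encouragement Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the undiscounted game of Bolton and Harris (2000), the background signal is of the same kind as the players' own experiments. This paper lets the two differ. There are two states. Each signal combines Brownian noise with good news arriving at a finite rate, and the background has an informative Brownian part. I obtain the unique symmetric Markov equilibrium explicitly. In it, a group experiments at least as far as a lone player if the background is the lumpier signal, and at most as far if the experiments are. The two cut-offs agree at every strength of the background only when the signals are of the same kind. If experiments have no Brownian part and that of the background is strong enough, then the Markov equilibrium is unique, and it becomes myopic as the group grows.

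## 1. Introduction

Bolton and Harris (2000) study $N$ players who choose between a safe action and a risky action of unknown common quality, and who see one another's results. There is no discounting. To keep losses finite, the players also receive a free background signal, equivalent to $x_0$ permanent experimenters. In every equilibrium of that game, experimentation stops where an index $\beta$, the incentive to experiment, falls to $x_0$. A lone player stops at the same point. The encouragement effect of Bolton and Harris (1999), which leads a group to persevere where an individual would give up, is therefore absent.

This paper asks whether it is only the amount of background information that matters, or also its form. I allow both the background and the experiments to combine Brownian information with good news of any size, arriving at a finite rate. The background keeps an informative Brownian part. Let $x_0$ be the ratio of their Kullback–Leibler rates in the bad state. For a lone player the form is irrelevant, since she always stops at $\beta=x_0$. For a group, the form determines the sign of the encouragement effect.

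First, there is a unique symmetric equilibrium, and it is given by a formula (Proposition 6).

Secondly, signals can be partially ordered by lumpiness. In the symmetric equilibrium, a background that is lumpier than the experiments weakly encourages, and one that is less lumpy weakly *discourages* (Proposition 8). With Brownian experiments, any news in the background makes the group stop strictly later than a lone player. With a Brownian background, any news in the experiments makes it stop strictly earlier. I also give a necessary and sufficient condition for each sign to hold at all strengths of the background. It follows that the effect vanishes at all strengths only if the two signals are of the same kind (Proposition 9).

Thirdly, in two cases the conclusions cover asymmetric equilibria as well. One is the case in which all news is conclusive (Proposition 12). The other is the case of purely Poisson experiments and a sufficiently strong Brownian background. There the equilibrium is unique, and everyone stops at $\beta=x_0+N-1$ (Proposition 13), so that a large group behaves almost myopically. An example shows that discouragement can also occur at any positive discount rate (Proposition 15).

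The intuition is as follows. A small rise in the common belief brings other players into action while their results are still useful. If a player's own experiment is comparatively good at producing small rises, then the presence of the others makes it more valuable. If the background is better at this, then she can wait for the background to recruit them. Their results will then duplicate the news that she might have found.

The closest work is Keller and Rady (2020). They extend the symmetric equilibrium of Bolton and Harris to Lévy pay-offs and finitely many states, and again find no encouragement. They identify as crucial the assumption that all signals are of one kind, since it makes the generator of beliefs proportional to total intensity. That is the assumption removed here, for two states and good news.

With discounting and no background, the symmetric equilibrium displays encouragement in Bolton and Harris (1999) and Keller and Rady (2010). It has the single-player cut-off in Keller, Rady and Cripps (2005), who also show that their game has no equilibrium in cut-off strategies. Future effort by others is known to induce delay when a success is a shared prize (Bonatti and Hörner 2011). I know of no earlier model with a common state, public observations and purely informational externalities in which a group stops before a lone player.

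Good-news Lévy signals are used by Cohen and Solan (2013) and Hörner, Klein and Rady (2022). My main tool is the classical Wiener–Hopf factorization for processes with one-sided jumps (Bertoin 1996, ch. VII). Kaspi and Mandelbaum (1995) applied Wiener–Hopf methods to single-player bandits. The facts needed here are derived directly.

## 2. The Model

There are $N$ identical players, and an unknown state $\mu\in\{l,h\}$. The safe action yields the flow pay-off $s\in(l,h)$ and no information. The risky action yields the expected flow pay-off $\mu$ and a public signal, which includes whatever the pay-off reveals. There is also a public background signal. Actions are observed, and signals are independent given $\mu$.

**Definition 1.** *A technology is a triple $(\rho,\lambda,\nu)$, where $\rho,\lambda\ge0$ and $\nu$ is a measure on $(1,\infty)$ with $\int k\,\nu(dk)<\infty$. A signal with this technology has three independent parts:*

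(i) *a Brownian motion with unit variance, and with drift $0$ in state $l$ and $\sqrt{2\rho}$ in state $h$;*

(ii) *conclusive news, which arrives at rate $\lambda$ in state $h$ and never in state $l$;*

(iii) *news with likelihood ratio $k$, which arrives at rate $\nu(dk)$ in state $l$ and $k\nu(dk)$ in state $h$.*

The background has technology $(\rho_0,\lambda_0,\nu_0)$, and each player's experiment has technology $(\rho_1,\lambda_1,\nu_1)$. Put
$$\Delta_j=\lambda_j+\int(k-1)\,\nu_j(dk),\qquad I_j=\rho_j+\lambda_j+\int(k-1-\log k)\,\nu_j(dk).$$
Thus $\Delta_j$ is the difference between the rates of news in the two states, and $I_j$ is the Kullback–Leibler rate in state $l$.

I assume throughout that $\rho_0>0$ and $I_1>0$. I choose the unit of time so that $I_1=1$, and put $x_0=I_0$. The model of Bolton and Harris is the case $\rho_1=1$, $\rho_0=x_0$. To change the *strength* of the background is to multiply its triple by a positive constant.

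Let $p$ be the common probability that $\mu=h$. A player who chooses the risky action with probability $a$ falls short of the full-information pay-off at the rate
$$(1-a)p(h-s)+a(1-p)(s-l).$$
As in Bolton and Harris (2000, Definition 3), she minimizes the expected undiscounted integral of this shortfall. Once conclusive news has arrived, everyone plays risky and the shortfall is zero.

## 3. The Dynamics of Beliefs

It is convenient to measure beliefs by
$$z=\frac{p(h-s)}{(1-p)(s-l)}.$$
A myopic player experiments iff $z>1$. For $z<1$, the incentive to experiment of Bolton and Harris is $\beta(z)=z/(1-z)$. The shortfall is $(1-p)(s-l)(z+a(1-z))$. Since $1-p$ is the conditional probability of state $l$, player $i$ equivalently minimizes
$$E^l\int_0^\infty\big(z(t)+a_i(t)(1-z(t))\big)\,dt,\tag{1}$$
where $E^l$ denotes expectation in state $l$.

In that state, if total experimentation is $X=\sum_ia_i$, then $z$ has generator $L_0+XL_1$, where
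$$L_jV=\rho_jz^2V''-\Delta_jzV'+\int\big(V(kz)-V(z)\big)\nu_j(dk).$$
Put $\pi_j(dk)=\nu_j((k,\infty))\,dk/k$ for $k>1$. Its total mass satisfies $I_j+|\pi_j|=\rho_j+\Delta_j$. If $f=zV'$, then $-L_jV=T_jf$, where
$$T_jf=I_jf-\rho_jzf'+\int\big(f(z)-f(kz)\big)\pi_j(dk).\tag{2}$$

Call a function on $(0,\infty)$ *regular* if it is bounded and Lipschitz in $\log z$. Relations involving derivatives are understood to hold almost everywhere. Put $g_K(z)=(K-z)^+$, and define
$$H_j(m)=\frac1{I_j}\Big(\rho_j+\int(\min\{k,m\}-1)\,\pi_j(dk)\Big),\qquad m\ge1.$$
Since $\rho_j+\int(k-1)\pi_j(dk)=I_j-\lambda_j$, the function $H_j$ rises continuously from $\rho_j/I_j$ to $1-\lambda_j/I_j$. Then:

**Lemma 2.** *Let $F$ be regular, and let $\zeta\ge0$.*

(i) *If $\min\{T_0F,T_1F\}\le0$ on $(\zeta,\infty)$, then $F\le0$ there. In particular, if $T_0F+XT_1F=0$ there for some function $X\ge0$, then $F=0$ there.*

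(ii) *If $F$ is non-increasing, then $T_jF\ge I_jF$.*

(iii) *The function $T_jg_K$ is non-increasing. It equals $I_j\big(K-z+zH_j(K/z)\big)$ for $z<K$, and $0$ for $z>K$.*

*Proof.* For (i), suppose that the supremum $\bar F$ of $F$ on $(\zeta,\infty)$ is positive. Choose $\eta>0$ such that $I_j(\bar F-\eta)-\eta|\pi_j|\ge\eta$ for $j=0,1$. Wherever $F>\bar F-\eta$, we have $T_jF\ge\eta-\rho_jzF'$ for both $j$. The hypothesis then gives $zF'\ge\eta/\max_j\rho_j$. Hence, once $F$ exceeds $\bar F-\eta$, it grows without bound. This is a contradiction. The second assertion follows by applying the first to $F$ and $-F$.

Part (ii) and the formula in (iii) are read off from (2). For $z<K$, the derivative of $T_jg_K$ is
$$-I_j+\rho_j+\int(k1_{\{kz<K\}}-1)\,\pi_j(dk)\le-\lambda_j.$$
At $K$, the function drops from $\rho_jK$ to $0$. ∎

To invert $T_j$, let $Y_j$ be a process that starts at $1$, grows exponentially at rate $\rho_j$, and is multiplied by $k$ at rate $\pi_j(dk)$. Let $\Theta_j$ be its value at an independent exponential time with rate $I_j$, and put
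$$R_jg(z)=E[g(z\Theta_j)]/I_j.$$
Then:

**Lemma 3.** *Suppose that $g$ is regular, or that $g$ is bounded and Borel and $\rho_j>0$. Then $R_jg$ is regular and $T_jR_jg=g$. Moreover:*

(i) *$\Theta_j$ has no atom in $(1,\infty)$;*

(ii) *$P(\Theta_j=1)$ is $0$ if $\rho_j>0$, and $I_j/\Delta_j$ if $\rho_j=0$;*

(iii) *$\Theta_j$ has support $[1,\infty)$, unless $\rho_j=0$ and $\nu_j=0$, in which case $\Theta_j=1$.*

*Proof.* Conditioning on the first jump gives
$$R_jg(z)=\int_0^\infty e^{-(I_j+|\pi_j|)t}\Big(g(ze^{\rho_jt})+\int R_jg(kze^{\rho_jt})\,\pi_j(dk)\Big)dt.$$
If $\rho_j>0$, differentiation in $z$ yields regularity and the identity. If $\rho_j=0$, the display is itself the identity, and $R_jg$ inherits regularity from $g$.

Parts (i) and (iii) hold because $\pi_j$ has a density, which is positive near $1$ when $\nu_j\ne0$. For (ii), $\Theta_j=1$ requires that $\rho_j=0$ and that the exponential time precede the first jump. ∎

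## 4. Definition of Equilibrium

A *Markov strategy* is a Borel function $\xi_i:(0,\infty)\to[0,1]$ of $z$. Under any profile, news arrives at a bounded rate. Between arrivals, $\log z$ is a diffusion with bounded measurable coefficients and variance at least $2\rho_0$. It therefore exists and is unique in law (Karatzas and Shreve 1988, Section 5.5).

The belief spends positive expected time in a Borel set iff that set has positive Lebesgue measure. I accordingly identify strategies that agree almost everywhere.

**Definition 4.** *A Markov strategy is a perfect best response if it minimizes (1) from every initial belief. An equilibrium is a profile of mutual perfect best responses.*

## 5. Characterization of Best Responses

Let $\Xi=\sum_{j\ne i}\xi_j$ be the total experimentation of the other players. Then:

**Proposition 5.** *There is a unique regular function $f_i$ such that*
$$T_0f_i+\Xi\,T_1f_i+\big(T_1f_i-(1-z)\big)^+=z.\tag{3}$$
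*It satisfies $0\le f_i\le1/(x_0+1)$. The strategy $\xi_i$ is a perfect best response iff $\xi_i=1$ where $T_1f_i>1-z$ and $\xi_i=0$ where $T_1f_i<1-z$.*

In other words, $T_1f_i$ is the value of an experiment and $1-z$ is its cost. Likewise $T_0f_i$ is the value of the background.

*Proof.* For $a\in[0,1]$, put
$$T^a=T_0+(\Xi+a)T_1,\qquad \rho^a=\rho_0+(\Xi+a)\rho_1,\qquad c^a=z+a(1-z).$$
Equation (3) says that $\min_{a\in\{0,1\}}(c^a-T^af_i)=0$. Following Lemma 10 of Bolton and Harris (2000), we may divide by $\rho^a$. Define
$$Qf=Mf-zf'+\min_{a\in\{0,1\}}\frac{c^a-T^af}{\rho^a}.$$
The terms in $f'$ cancel, so $Q$ acts on bounded Borel functions. It is monotone if the constant $M\ge1$ is large enough. Since $I_j\ge\rho_j$, we also have $Q(f+\eta)\le Qf+(M-1)\eta$ for constants $\eta\ge0$.

Now (3) reads $Mf-zf'=Qf$. Its regular solutions are the bounded fixed points of
$$f\mapsto\int_1^\infty (Qf)(kz)\,k^{-M-1}\,dk.$$
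This map is a monotone contraction in the supremum norm. Hence $f_i$ exists and is unique. It is non-negative because $Q0\ge0$.

Next, $\sqrt k-1\le(k-1)/2$ implies that
$$L_j\sqrt z\le-\tfrac14\rho_j\sqrt z,\qquad T_j\sqrt z\ge\tfrac12\rho_j\sqrt z.\tag{4}$$
Each of the functions $g=1/(x_0+1)$ and $g=2\sqrt z/\rho_0$ therefore satisfies $Qg\le Mg-zg'$. For the first, take $a=1$. For the second, take the action with $c^a=\min\{z,1\}\le\sqrt z$. Iterating the contraction from $0$ shows that $f_i$ lies below both.

Finally, put $V(z)=\int_0^zf_i(y)\,dy/y$. Then $0\le V\le4\sqrt z/\rho_0$, so (4) gives $E^lV(z(t))\to0$ under any strategy. As a function of $\log z$, $V$ has a bounded Lipschitz derivative, so Itô's formula applies. The loss (1) from a strategy $a(\cdot)$ is therefore
$$V(z(0))+E^l\int_0^\infty(c^a-T^af_i)(z(t))\,dt.$$
The integrand is non-negative, and it vanishes exactly when $a$ obeys the stated rule. ∎

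## 6. Characterization of Symmetric Equilibrium

Write $\Theta=\Theta_1$, and put
$$\bar z=\frac{x_0+N-1}{x_0+N},$$
$$S(m)=E\Big[\big(m-\Theta+\Theta H_0(m/\Theta)\big)1_{\{\Theta<m\}}\Big],$$
$$B(z)=x_0\big(1-\bar z+zS(\bar z/z)\big),\qquad z_N=\inf\{z:z>B(z)\}.$$
The function $S$ depends neither on $N$ nor on the strength of the background. It vanishes for $m\le1$, and it is continuous on $(1,\infty)$ by Lemma 3(i). Then:

**Proposition 6.** *There is a unique symmetric equilibrium. We have $0<z_N\le\bar z$, and each player uses the non-decreasing strategy*
$$\xi^*(z)=\begin{cases}0&\text{if }z<z_N,\\[2pt] \dfrac{z-B(z)}{(N-1)(1-z)}&\text{if }z_N<z<\bar z,\\[8pt] 1&\text{if }z>\bar z.\end{cases}$$
*For a lone player the middle range is empty, and the cut-off is $z_1=x_0/(x_0+1)$.*

In other words, two thresholds of Bolton and Harris survive unchanged. A lone player stops at $\beta=x_0$, and the whole group experiments when $\beta>x_0+N-1$. What changes is the group's behaviour below the second threshold.

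*Proof.* Put $w=1-\bar z+g_{\bar z}=\max\{1-z,1-\bar z\}$ and $f^0=R_1w$. Then $T_1f^0=w$, and
$$f^0(z)=1-\bar z+E\big[\Theta\,g_{\bar z/\Theta}(z)\big].$$
Lemma 2(iii) shows that $T_0f^0=B$ and that $B$ is non-increasing. Moreover $B\le x_0$, and $B=x_0(1-\bar z)\le\bar z$ on $[\bar z,\infty)$. Hence $z-B(z)$ is strictly increasing and $0<z_N\le\bar z$.

If $N=1$, then $x_0(1-\bar z)=\bar z$, so $z_1=\bar z$. If $N\ge2$, then in the middle range
$$0<z-B(z)\le\bar z-x_0(1-\bar z)=(N-1)(1-\bar z).$$
Thus $\xi^*$ is non-decreasing and takes values in $[0,1]$.

We now correct $f^0$ below $z_N$. Put
$$D=(B-z)^+,\qquad f^*=f^0-R_0D.$$
The function $D$ is non-increasing, positive below $z_N$ and zero above it. By Lemma 3, the same is true of $R_0D$. Hence $T_0f^*=\min\{B,z\}$, and $T_1f^*=w$ above $z_N$. Below $z_N$, Lemma 2(ii) gives
$$T_1f^*\le w-R_0D<1-z.\tag{5}$$
With $\Xi=(N-1)\xi^*$, the left-hand side of (3) in the three ranges is therefore
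$$z,\qquad B+(N-1)\xi^*(1-z),\qquad(x_0+N)(1-\bar z)-(1-z).$$
Each of these equals $z$. By Proposition 5, $\xi^*$ is an equilibrium.

For uniqueness, let $\xi$ be a symmetric equilibrium, and let $f$ solve (3) with $\Xi=(N-1)\xi$. Then
$$T_0f+\Gamma=z,\qquad\text{where }\Gamma=\xi\,\big(NT_1f-(1-z)\big).$$
The same holds for $f^*$ and the corresponding $\Gamma^*$. I claim that $\Gamma\ge\Gamma^*$ where $T_1f>T_1f^*$, and that $\Gamma\le\Gamma^*$ where $T_1f<T_1f^*$.

Suppose that $z\le1$. As $T_1f$ rises through $1-z$, the quantity $\Gamma$ is first $0$, then lies in $[0,(N-1)(1-z)]$, and then equals $NT_1f-(1-z)$. This proves the claim for such $z$.

Suppose that $z>1$. Then $\xi^*=1$ and $\Gamma^*>0$. If $T_1f>T_1f^*$, then $\xi=1$ and $\Gamma>\Gamma^*$. If $T_1f<T_1f^*$, then $\Gamma\le(NT_1f-(1-z))^+\le\Gamma^*$.

Lemma 2(i) therefore applies both to $f-f^*$ and to $f^*-f$. Hence $f=f^*$. Proposition 5 now determines $\xi$ in the outer ranges, and (3) determines it in the middle range. ∎

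## 7. Encouragement and Discouragement

From now on, let $N\ge2$. There is *encouragement* if $z_N<z_1$, and *discouragement* if $z_N>z_1$. In the second case there are beliefs at which a lone player would experiment, but at which no member of the group does.

One can think of $H_j(m)$ as the share of information that arrives in pieces of size at most $m$. Hence:

**Definition 7.** *One technology is lumpier than another if its function $H$ is everywhere weakly smaller.*

A Brownian signal has $H\equiv1$, and is the least lumpy. Conclusive news has $H\equiv0$, and is the lumpiest.

**Proposition 8.** *If the background is lumpier than the experiments, then $z_N\le z_1$. If the experiments are lumpier than the background, then $z_N\ge z_1$. In either case the inequality is strict if $H_0(1)\ne H_1(1)$. Moreover, making the background lumpier while holding $x_0$ fixed weakly raises $\xi^*$ at every belief.*

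*Proof.* Applying Lemma 2(iii) to the identity $T_1f^0=w$ gives
$$m-1=E\Big[\big(m-\Theta+\Theta H_1(m/\Theta)\big)1_{\{\Theta<m\}}\Big],\qquad m>1.\tag{6}$$
Hence
$$S(m)-(m-1)=E\Big[\Theta\,(H_0-H_1)(m/\Theta)\,1_{\{\Theta<m\}}\Big].\tag{7}$$
Next, put
$$m_N=\frac{\bar z}{z_1}=1+\frac{N-1}{x_0(x_0+N)}.$$
Since $z_1=x_0(1-z_1)$, we have $B(z_1)-z_1=x_0z_1\big(S(m_N)-(m_N-1)\big)$. Also $z-B(z)$ is strictly increasing, and continuous at $z_1$. Therefore
$$\operatorname{sign}(z_N-z_1)=\operatorname{sign}\big(S(m_N)-(m_N-1)\big).\tag{8}$$
The weak inequalities follow from (7) and (8).

For strictness, use Lemma 3(iii). If $\Theta$ has support $[1,\infty)$, then with positive probability $m_N/\Theta$ lies just above $1$, where $H_0\ne H_1$. If $\Theta=1$, then $H_1\equiv0<H_0$.

Finally, $B$ is increasing in $H_0$. ∎

For example, suppose that experiments are Brownian, as in Bolton and Harris, and that any news in the background is conclusive. Then $P(\Theta>m)=1/m$, and
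$$S(m)=m-1-(\lambda_0/x_0)\log m.$$
There is encouragement whenever $\lambda_0>0$. Suppose instead that experiments yield only conclusive news, and that the background is Brownian. Then $S(m)=m$ for $m>1$, and
$$z_N=\min\{x_0,\bar z\}>z_1.$$

There is also an exact criterion, which does not require the technologies to be ordered. For $\theta>0$, put
$$\Lambda_j(\theta)=\rho_j\theta(\theta+1)+\lambda_j\theta+\int\big(k^{-\theta}-1+\theta(k-1)\big)\nu_j(dk),$$
$$C(\theta)=\frac1{\theta(\theta+1)}\Big(1-\frac{\Lambda_0(\theta)}{x_0\Lambda_1(\theta)}\Big).$$
A function is *completely monotone* if $(-1)^n$ times its $n$th derivative is non-negative for all $n\ge0$. By Bernstein's theorem, this holds on $(0,\infty)$ iff the function is the Laplace transform of a positive measure (Feller 1971, XIII.4). Then:

**Proposition 9.** *Fix $N\ge2$, and let the strength of the background vary.*

(i) *$z_N\le z_1$ at every strength iff $C$ is completely monotone.*

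(ii) *$z_N\ge z_1$ at every strength iff $-C$ is completely monotone.*

(iii) *$z_N=z_1$ at every strength iff $(\rho_0,\lambda_0,\nu_0)=x_0(\rho_1,\lambda_1,\nu_1)$.*

In other words, among good-news technologies, the neutrality found by Bolton and Harris and by Keller and Rady characterizes their assumption about the background.

*Proof.* As the strength varies, $S$ stays fixed and $m_N$ ranges over $(1,\infty)$. By (8), the three properties of $z_N$ say that $m-1-S(m)$ is everywhere non-negative, non-positive or zero on that interval.

Direct calculation gives $T_jz^{-\theta}=\theta^{-1}\Lambda_j(\theta)z^{-\theta}$ and $E[\Theta^{-\theta}]=\theta/\Lambda_1(\theta)$. Hence $T_0R_1z^{-\theta}=(\Lambda_0/\Lambda_1)z^{-\theta}$. On the other hand,
$$z^{-\theta}=\theta(\theta+1)\int_0^\infty g_K(z)K^{-\theta-2}\,dK,\qquad T_0R_1g_K(z)=x_0zS(K/z).$$
Every term of (2) is non-negative on non-negative non-increasing functions, so we may apply $T_0R_1$ under the integral. This gives
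$$\int_1^\infty\big(m-1-S(m)\big)m^{-\theta-2}\,dm=C(\theta).$$
This is a Laplace transform in $\log m$. Parts (i) and (ii) follow from Bernstein's theorem, the uniqueness of Laplace transforms and the continuity of $S$.

For (iii), $C\equiv0$ iff $\Lambda_0=x_0\Lambda_1$. By the uniqueness of the Lévy–Khintchine representation, $\Lambda_j$ determines the triple. ∎

When the background is strong, only the Brownian shares $H_j(1)=\rho_j/I_j$ matter:

**Proposition 10.** *As the strength of the background tends to infinity,*
$$\beta(z_N)-\beta(z_1)\to(N-1)\Big(1-\frac{H_1(1)}{H_0(1)}\Big).$$

*Proof.* Put $d=H_1(1)/H_0(1)$. As $m\downarrow1$, the definition of $S$ and (6) give
$$S(m)=(H_0(1)+o(1))P(\Theta<m),\qquad m-1=(H_1(1)+o(1))P(\Theta<m).$$
Hence $(m-1)/S(m)\to d$.

Fix $\eta>0$, and choose $z$ with $\beta(z)=x_0+N-1-\eta$. Then $\bar z/z-1\sim\eta/x_0^2$, and so
$$x_0(z-B(z))\to N-1-\eta/d,$$
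where the limit is $-\infty$ if $d=0$. Since $z_N\le\bar z$, it follows that $x_0+N-1-\beta(z_N)\to(N-1)d$. ∎

## 8. Asymmetric Equilibria and Large Groups

All equilibria agree at optimistic beliefs:

**Lemma 11.** *In every equilibrium, $\xi_i=1$ and $f_i=1-\bar z$ on $(\bar z,\infty)$ for all $i$.*

*Proof.* Each $T_1f_i$ is bounded, so everyone experiments when $z$ is large. Let $\zeta$ be the smallest number above which everyone experiments. By Lemma 2(i), $f_i=1-\bar z$ above $\zeta$.

Suppose that $\zeta>\bar z$, and put $q_i=-zf_i'$. As $z\uparrow\zeta$, (2) gives
$$T_jf_i=I_j(1-\bar z)+\rho_jq_i+o(1).\tag{9}$$
If $T_1f_i\le1-z$ at a point close to $\zeta$, then (9) forces $q_i<0$ there. The left-hand side of (3) is then at most $(x_0+N-1)(1-\bar z)+o(1)=\bar z+o(1)$, which is less than $z$. Hence everyone experiments just below $\zeta$, contrary to its definition. ∎

When all news is conclusive, the functions $H_j$ are constants, and their difference settles the sign in every equilibrium:

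**Proposition 12.** *Suppose that $\nu_0=\nu_1=0$, and put $\delta=\rho_0-x_0\rho_1=x_0(H_0-H_1)$. There is an $\varepsilon>0$ such that, in every equilibrium:*

(i) *if $\delta>0$, then nobody experiments below $z_1+\varepsilon$;*

(ii) *if $\delta<0$, then total experimentation is positive above $z_1-\varepsilon$.*

*Proof.* Put $F_i=1-z_1-f_i$, which is non-negative by Proposition 5. Equation (3) implies that $T_0f_i+(\Xi+1)T_1f_i\le1$. Since $f_i\ge0$, this gives $zF_i'\le nF_i$, where $n=(x_0+1)/\rho_0$. Lemma 11 then yields
$$F_i(z)\ge(\bar z-z_1)(z/\bar z)^n\qquad\text{for }z\le\bar z.\tag{10}$$
Note also that
$$\rho_0T_1f_i-\rho_1T_0f_i=\delta f_i,\qquad\rho_0(1-z)-\rho_1z=\delta(1-z_1)-(\rho_0+\rho_1)(z-z_1).$$

Where $\xi_i>0$ and $z<\bar z$, we have $T_1f_i\ge1-z>0$, and hence $T_0f_i\le z$. Therefore
$$(\rho_0+\rho_1)(z-z_1)\ge\delta F_i(z).$$
Where nobody experiments, we have $z\le\bar z$, $T_1f_i\le1-z$ and $T_0f_i=z$, so the reverse inequality holds. Both claims now follow from (10). ∎

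When experiments have no Brownian part, the multiplicity of equilibria found by Bolton and Harris can disappear altogether:

**Proposition 13.** *Suppose that $\rho_1=0$ and*
$$\rho_0>\frac{N-1}{x_0+N-1}\,\Delta_1.$$
*Then there is exactly one equilibrium. Every player experiments if $z>\bar z$, and none does if $z<\bar z$.*

*Proof.* Fix an equilibrium. The function
$$w_i=T_1f_i=\Delta_1f_i-\int f_i(kz)\,\pi_1(dk)$$
is regular, and $w_i(\bar z)=1-\bar z>0$ by Lemma 11. The function $q_i=-zf_i'$ is bounded, and vanishes above $\bar z$. Hence, as $z\uparrow\bar z$,
$$-zw_i'=\Delta_1q_i+o(1).$$
Since $w_i>0$ near $\bar z$, equation (3) gives $T_0f_i\le z$ there. Formula (9) also holds as $z\uparrow\bar z$, so
$$\rho_0q_i\le\bar z-x_0(1-\bar z)+o(1)=\frac{N-1}{x_0+N-1}\,\bar z+o(1).$$
The hypothesis now gives $w_i'>-1$, and hence $w_i<1-z$, just below $\bar z$. Nobody experiments there. Applied to the symmetric equilibrium, this shows that $z_N=\bar z$.

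Let $(\zeta,\bar z)$ be the largest interval ending at $\bar z$ on which nobody experiments, and suppose that $\zeta>0$. Above $\zeta$ the profile agrees with the symmetric equilibrium, so $f_i=f^*$ on $[\zeta,\infty)$ by Lemma 2(i). Since $\rho_1=0$, inequality (5) holds at every point below $z_N$. Thus $w_i(\zeta)<1-\zeta$ for all $i$. By continuity, nobody experiments just below $\zeta$. This is a contradiction. ∎

This leads to an exact condition for a large group to become myopic:

**Proposition 14.** *As $N\to\infty$, $z_N\to1$ iff $\rho_1=0$ and $\rho_0\ge\Delta_1$.*

*Proof.* Sufficiency follows from Proposition 13. If the condition fails, then Lemma 3(ii) gives
$$x_0S(1+)=\rho_0P(\Theta=1)<1.$$
Choose $z<1$ with $x_0S(1/z)<1$. As $N\to\infty$, we have $B(z)\to x_0zS(1/z)<z$. Hence $z_N\le z$ for all large $N$. ∎

## 9. An Example with Discounting

Discouragement does not depend on infinite patience. Take the exponential bandits of Keller, Rady and Cripps (2005), so that $\lambda_1=1$. Add a purely Brownian background with $x_0\ge1$, and discount (1) at the rate $r>0$. Define $\alpha>0$, $\gamma>1$ and $\hat z\in(0,1)$ by
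$$x_0\alpha(\alpha+1)+N\alpha=r,\qquad x_0\gamma(\gamma-1)=r,\qquad\beta(\hat z)=r+\gamma(r/\alpha-1).$$
Then:

**Proposition 15.** *In this game, for every $N\ge1$, it is an equilibrium for all players to use the cut-off $\hat z$. This cut-off is strictly increasing in $N$, and tends to $1$.*

*Proof.* Put
$$V(z)=\begin{cases}\dfrac zr-\dfrac{\hat z/r-(1-\hat z)}{\gamma}\,(z/\hat z)^{\gamma}&\text{if }z\le\hat z,\\[10pt]\dfrac1r-\dfrac{1-\hat z}{\alpha}\,(z/\hat z)^{-\alpha}&\text{if }z\ge\hat z.\end{cases}$$
The choice of $\hat z$ makes $V$ continuous, and $f=zV'$ equals $1-\hat z$ on both sides of $\hat z$. The function $V$ is positive and bounded. Here $T_1f=f$ and $T_0f=x_0(f-zf')$. Substitution shows that $T_0f+rV=z$ below $\hat z$, and that $T_0f+Nf+rV=1$ above it.

Above $\hat z$, the function $f$ is convex. Its initial slope is $-\alpha/\beta(\hat z)>-1$, because $\beta(\hat z)>r>\alpha$. Hence $f>1-z$ there.

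Below $\hat z$, we have $f-zf'\le z/x_0<1$. Hence $(f+z-1)/z$ is strictly increasing. It vanishes at $\hat z$, so $f<1-z$ there.

Thus $f$ satisfies (3) with $rV$ added on the left, and the cut-off strategy obeys the best-response rule. The last step of the proof of Proposition 5, with the discount factor inserted, shows that this strategy is optimal. Finally, $\alpha$ decreases strictly to $0$ as $N$ grows. ∎

## 10. Conclusion

Background information was introduced to make undiscounted pay-offs finite. With two states and good news, a lone player's policy depends only on its amount. A group's behaviour depends also on how its lumpiness compares with that of the players' own experiments. The case in which the two are alike lies on the boundary between encouragement and discouragement.

The proofs use the fact that the operators $T_j$ look only towards more optimistic beliefs. They do not cover bad news or more than two states. I have also not determined the sign of the effect in asymmetric equilibria outside the cases of Propositions 12 and 13.

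## References

Bertoin, J. (1996). *Lévy Processes*. Cambridge University Press.

Bolton, P., and Harris, C. (1999). 'Strategic Experimentation'. *Econometrica*, 67, 349–74.

Bolton, P., and Harris, C. (2000). 'Strategic Experimentation: The Undiscounted Case', in P. Hammond and G. Myles (eds.), *Incentives, Organization, and Public Economics*. Oxford University Press.

Bonatti, A., and Hörner, J. (2011). 'Collaborating'. *American Economic Review*, 101, 632–63.

Cohen, A., and Solan, E. (2013). 'Bandit Problems with Lévy Processes'. *Mathematics of Operations Research*, 38, 92–107.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd edn. Wiley.

Hörner, J., Klein, N., and Rady, S. (2022). 'Overcoming Free-Riding in Bandit Games'. *Review of Economic Studies*, 89, 1948–92.

Karatzas, I., and Shreve, S. (1988). *Brownian Motion and Stochastic Calculus*. Springer.

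Kaspi, H., and Mandelbaum, A. (1995). 'Lévy Bandits: Multi-Armed Bandits Driven by Lévy Processes'. *Annals of Applied Probability*, 5, 541–65.

Keller, G., and Rady, S. (2010). 'Strategic Experimentation with Poisson Bandits'. *Theoretical Economics*, 5, 275–311.

Keller, G., and Rady, S. (2020). 'Undiscounted Bandit Games'. *Games and Economic Behavior*, 124, 43–61.

Keller, G., Rady, S., and Cripps, M. (2005). 'Strategic Experimentation with Exponential Bandits'. *Econometrica*, 73, 39–68.
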